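# The Arithmetic of Semi-supervised Learning on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

When data lie on two algebraic manifolds, a learner that knows the input distribution can need arbitrarily fewer labels than one that does not. We ask whether this gap survives when the manifolds have equations that can be written down, say with rational coefficients, and show that it does not. There is a single supervised learner whose error on $m$ examples, for every distribution on $\mathbb R^n$ and every algebraic target, is at most $c\cdot\mathrm{OPT}+2\tau/(m+1)$. Here OPT is the optimal error with the distribution known, $c$ is the nesting depth of the data manifolds, and $\tau$ is the transcendence degree of the coefficients. The factor $c$ is optimal, and the additive term is optimal up to a constant.

The phenomenon persists at finite precision. A variety whose equations have $N$ coefficients of $h$ bits can be recovered in polynomial time from about $Nh/b$ random points known to $b$ bits. For two polynomial graphs of degree $d$ this is sharp. In the regime between no gap and the full gap, supervised learning needs $(2+o(1))\,dh/b$ labels, while semi-supervised learning needs one.

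## 1. Introduction

A common argument for semi-supervised learning (SSL) is that unlabeled data reveal the manifolds on which the inputs lie. Globerson, Livni and Shalev-Shwartz (2017) made this argument rigorous for the class $\mathcal H_{\rm alg}$ of real algebraic sets. If the distribution is carried by two irreducible varieties, a learner that knows it needs a constant number of labels. No bound at all holds for supervised learning (SL).

Their hard instances are pairs of polynomial curves of high degree, so it is natural to attribute the gap to geometric complexity. However, the curves are produced by drawing real coefficients at random, and no particular pair is exhibited. Could the coefficients be rational?

We show that they could not. What a supervised learner lacks is measured by the number of algebraically independent coefficients. When that number is zero and no manifold contains another, one supervised learner attains *exactly* the minimax error of a learner that knows the distribution. This holds for every such distribution and every sample size, whatever the degrees. In general there are two sources of benefit from unlabeled data: transcendence contributes an additive term, and nesting contributes a multiplicative factor. We prove lower bounds for both.

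One may suspect that such a result only reflects the infinitely many digits of a real sample. We therefore also treat rounded data. There the role of transcendence degree is played by the length of the equations divided by the precision of the data. The upper bound uses lattice reduction, analyzed through quantitative nondivergence in the space of lattices. A lower bound for polynomial graphs matches it, including the leading constant.

## 2. Related Work

Ben-David et al. (2008) conjectured that, without compatibility assumptions, knowing the marginal saves at most a constant factor in labels. Darnstädt et al. (2013) gave a discrete counterexample and bounded the gap in terms of the VC dimension. Globerson et al. (2017) gave the geometric example studied here, with a gap of $\Omega(\sqrt d)$ for graphs of degree $d$. Golovnev et al. (2019) obtained a gap linear in the VC dimension for Boolean projections. They also showed that the class of all functions has no gap, by a missing mass argument that we reuse in Lemma 14.

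Dughmi and Pour (2026a,b) study *smart* learners, which compete with SSL on every marginal. Since these do not exist in general, they relax the benchmark and allow a quadratic increase in sample size. We keep the original benchmark and the same sample size. Our bounds do not involve the VC dimension, which is infinite already for algebraic sets over $\mathbb Q$.

The idea that a generic point determines its variety goes back to Weil (1946). Lemma 13 adapts the rank argument behind canonical bases in model theory (see Pillay, 1996). Sontag (2002) and Breiding et al. (2021) identify a member of a *known* $t$-parameter family from $O(t)$ generic measurements. Our learner is given no family and no degree bound, and the distribution is arbitrary.

Bates et al. (2013) use lattice reduction to recover exact equations from one very accurate generic point. Gamarnik and Zadik (2018) use it for linear regression with rational coefficients and independent features, down to a single sample. Our recovery procedure is of the same kind. Our contribution is the sharp trade-off between sample size and precision for points on a variety, whose monomial features are highly dependent. This is a question of Diophantine approximation on manifolds, and we answer it with the method of Kleinbock and Margulis (1998).

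## 3. Problem Setup

A target is an algebraic set $U\subseteq\mathbb R^n$, and a point has label $+1$ exactly when it lies in $U$. Learners may be randomized and improper.

**Definition 1 (Error and benchmark).** *Let $\mathrm{err}_m(A,P,U)$ be the probability that the learner $A$, trained on $m$ independent labeled examples from $P$, misclassifies a fresh point. Put*
$$\mathrm{OPT}_m(P)=\inf_A\ \sup_{U\in\mathcal H_{\rm alg}}\mathrm{err}_m(A,P,U).$$

The infimum is taken separately for each $P$, so this is the error of the best learner that knows the marginal. A supervised learner must be chosen before $P$.

### 3.1. Components, Depth and Transcendence Degree

**Definition 2 (Generic distribution).** *A distribution is generic on an irreducible algebraic set $V$ if it gives mass one to $V$ and mass zero to every algebraic set that does not contain $V$.*

Every Borel distribution is uniquely a countable mixture $P=\sum_jp_jP_j$, with $p_j>0$ and $P_j$ generic on distinct irreducible sets $V_j$ (Lemma 17). We call the $V_j$ its *components*. The class $\mathcal P_k$ of Globerson et al. (2017) consists of the distributions with at most $k$ components.

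An algebraic set is *defined over* a field $L\subseteq\mathbb R$ if it is the real zero set of polynomials with coefficients in $L$.

**Definition 3 (Depth and transcendence degree).** *The depth $c(P)\le n+1$ is the largest number of components in a chain under inclusion. The number $\tau(U)$ is the least transcendence degree over $\mathbb Q$ of a field over which $U$ is defined. The number $\tau(P)\le\infty$ is the same quantity for a field over which all components of $P$ are defined.*

Any set with rational or algebraic coefficients has $\tau=0$. Any distribution whose components have a common dimension has depth one.

### 3.2. Main Results

**Theorem 4.** *There is a supervised learner $A^*$ such that for every Borel distribution $P$ on $\mathbb R^n$, every algebraic set $U$ and every $m$,*
$$\mathrm{err}_m(A^*,P,U)\ \le\ c(P)\,\mathrm{OPT}_m(P)+\frac{2\min\{\tau(U),\tau(P)\}}{m+1}.$$
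*In particular, if $c(P)=1$ and $\tau(P)=0$, then $\sup_U\mathrm{err}_m(A^*,P,U)=\mathrm{OPT}_m(P)$.*

The dependence on $\tau$ is necessary within every family of hypersurfaces whose parameters are not redundant.

**Definition 5.** *Let $f(x,\theta)$ be a polynomial with rational coefficients, where $x\in\mathbb R^n$, $n\ge2$ and $\theta\in\mathbb R^t$. Put $U_\theta=\{x:f(x,\theta)=0\}$. The family has $t$ essential parameters if, at some $(x^0,\theta^0)$ with $f=0$ and $\nabla_xf\ne0$, the $t$ functions $\partial_{\theta_j}f(\cdot,\theta^0)$ are linearly independent on every neighborhood of $x^0$ in $U_{\theta^0}$.*

For example, spheres have $t=n+1$, and the class $\mathcal G_d$ of graphs of univariate polynomials of degree at most $d$ has $t=d+1$.

**Theorem 6.** *For every family with $t$ essential parameters and every supervised learner $A$,*
$$\sup_{\theta}\ \sup_{P\in\mathcal P_2,\ c(P)=1}\mathrm{err}_m(A,P,U_\theta)\ \ge\ \frac12-\sqrt{m/t}.$$
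*The number of labels needed for error $1/4$ on this family over $\mathcal P_2$ is between $t/16$ and $8t+3$ for SL, and at most $3$ for SSL.*

So the gap of such a family is $\Theta(t)$. Its VC dimension can be far larger, since Lagrange interpolation in $\theta$ places any finite collection of rational polynomial graphs in a one-parameter family.

The factor $c(P)$ in Theorem 4 cannot be reduced.

**Theorem 7.** *For every integer $c\ge1$ and every $\epsilon>0$ there are $m$ and $n$ with the following property. For every supervised learner $A$ there is a distribution $P$ on $\mathbb R^n$ with $c(P)=c$ and $\tau(P)=0$ such that*
$$\mathrm{OPT}_m(P)\le\frac1{2c}+\epsilon,\qquad \sup_U\mathrm{err}_m(A,P,U)\ge\frac12-\epsilon.$$

### 3.3. Finite Precision and the Class $\mathcal G_{d,h}$

With *$b$-bit data*, all training and test coordinates are rounded down to multiples of $2^{-b}$. Labels are determined by the exact points.

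Fix a set of $N$ monomials that contains all variables and is closed under taking divisors. Let $\phi(x)\in\mathbb R^N$ list their values, and identify polynomials in their span with coefficient vectors in $\mathbb R^N$. Let $I(V)\subseteq\mathbb R^N$ be the subspace of those that vanish on $V$. The norm $\|\cdot\|$ is Euclidean.

**Definition 8.** *The set $V$ has $q$ equations of $h$ bits if it is the zero set of $I(V)$, and $I(V)$ has a basis of at most $q$ integer vectors of norm at most $2^h$.*

Rounded data require a quantitative form of genericity.

**Definition 9.** *Let $\kappa\ge2$. A distribution on $V$ is $\kappa$-regular if it is a mixture of laws of $\gamma(\xi)$, where $\xi$ has density at most $\kappa$ on $[0,1]^n$ and $\gamma:[0,1]^n\to V$ satisfies the following.*

- *(R1) The map $\gamma$ extends holomorphically to the $3$-neighborhood of the cube in $\mathbb C^n$, and $\|\phi\circ\gamma\|\le\kappa$ there.*
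- *(R2) For every $\xi^0\in[0,1]^n$ and $f\perp I(V)$, some real $\xi$ with $\|\xi-\xi^0\|\le1/(4N)$ has $|f(\gamma(\xi))|\ge\|f\|/\kappa$.*

The chart $\gamma$ may ignore some coordinates. By compactness, every bounded density on a compact part of the nonsingular locus of an irreducible $V$ is $\kappa$-regular for some $\kappa$. Only $\log\kappa$ enters our bounds.

**Theorem 10.** *There is a $\Delta$, polynomial in $N$ and $\log(\kappa(m+1)/\delta)$, such that the following hold with $b$-bit data whenever $1\le s\le N$ and*
$$b\ \ge\ \max\{q+1,\ N/s\}\,h+\Delta. \tag{1}$$

*(a) Let $V$ have $q$ equations of $h$ bits. From $s$ independent points of a $\kappa$-regular distribution on $V$, a polynomial-time algorithm finds $I(V)$ exactly, with probability at least $1-\delta$.*

*(b) Let $P\in\mathcal P_k$ have depth one, with every component and its distribution as in (a). A supervised learner has error at most $ks/(m+1)+\delta$ on every target, in time $(m+1)^{s+1}\mathrm{poly}(N,b)$. If the target is known to contain exactly one component, error $s/(m+1)+\delta$ is achieved in polynomial time.*

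*(c) If $s=1$ in (b), a polynomial-time supervised learner has error at most $\mathrm{OPT}_m(P)+\delta$.*

These algorithms are given the monomials and the numbers $h,b,s,\kappa$.

To show that the rate $s\approx Nh/b$ is sharp, let $\mathcal G_{d,h}\subset\mathcal G_d$ consist of the graphs whose coefficient vector lies in $2^{-h}\mathbb Z^{d+1}$ and has norm at most one. A *two-curve instance* is an equal mixture of distributions on two distinct such graphs, each with abscissa density at most $d+1$ on $[0,1]$. The target is one of the two graphs.

**Theorem 11.** *There is an absolute constant $C$ such that the following holds for each fixed $\epsilon\in(0,1/2)$. Suppose $d\to\infty$ with $h\ge d^C$, $b/h\to\infty$ and $dh/b\to\infty$. The number of $b$-bit examples that a supervised learner needs for error $\epsilon$ on all two-curve instances is*
$$(2+o(1))\,\frac{dh}{b}.$$
*The upper bound is attained in polynomial time. A learner that knows the marginal needs one example.*

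## 4. Upper Bound for the Supervised Learner

For a field $L\subseteq\mathbb R$, let $\mathrm{loc}(x/L)$ be the real zero set of all polynomials over $L$ that vanish at $x$. If $x$ is a random point of a rational curve, then $\mathrm{loc}(x/\mathbb Q)$ is that curve. If the curve has transcendental coefficients, this locus may be the whole plane. Our learner therefore enlarges the field using the other sample points.

**Definition 12 (The learner $A^*$).** *Given $(x_1,y_1),\dots,(x_m,y_m)$ and a test point $x_0$:*

1. *For $0\le i\le m$, let $L_i$ be the field of real numbers that are algebraic over the coordinates of the points $x_j$, $j\ne i$. Put $W_i=\mathrm{loc}(x_i/L_i)$.*
2. *Call a permutation $\sigma$ of $\{0,\dots,m\}$ admissible if $x_{\sigma(i)}\in W_i$ for all $i$. Choose $\sigma$ uniformly among the admissible permutations with fewest fixed points.*
3. *Predict $y_{\sigma(0)}$ if $\sigma(0)\ne0$, and toss a fair coin otherwise.*

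The identity is always admissible. The rule is Borel, because the elements of $L_i$ are the values of countably many fixed semialgebraic functions of the other points.

The key lemma is deterministic. Call $i$ *exceptional* if $x_i\in U$ but $W_i\not\subseteq U$.

**Lemma 13.** *For any points $x_0,\dots,x_m$, at most $\tau(U)$ indices are exceptional.*

**Proof.** Choose finitely many equations for $U$ whose coefficients $\theta$ have transcendence degree $\tau(U)$. Let $F_i$ be the field of real numbers algebraic over $x_0,\dots,x_{i-1}$, and let $t_i$ be the transcendence degree of $F_i(\theta)$ over $F_i$. Then
$$\tau(U)=t_0\ge t_1\ge\dots\ge t_{m+1}\ge0.$$
It suffices to show that $i$ is not exceptional when $t_{i+1}=t_i$.

In that case $F_i(\theta)$ and $F_i(x_i)$ are algebraically independent over $F_i$. Also, $F_i$ is algebraically closed in $F_i(x_i)\subseteq\mathbb R$. By Fact A.1, the two fields are linearly disjoint over $F_i$.

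Write an equation of $U$ as $f=\sum_la_lf_l$, with $f_l\in F_i[X]$ and with $a_l\in F_i(\theta)$ linearly independent over $F_i$. If $x_i\in U$, linear disjointness forces $f_l(x_i)=0$ for every $l$. Since $F_i\subseteq L_i$, every $f_l$ vanishes on $W_i$, and hence so does $f$. Thus $W_i\subseteq U$. ∎

Next we express the benchmark through the expected missing mass
$$M_m(P)=\sum_jp_j(1-p_j)^m.$$

**Lemma 14.** $\dfrac{M_m(P)}{2c(P)}\le\mathrm{OPT}_m(P)\le\dfrac{M_m(P)}2$.

**Proof.** Almost surely, a point drawn from $P_j$ is positive exactly when $V_j\subseteq U$, and $V_j$ is the smallest component containing it. A learner that knows $P$ can therefore copy a label from the same component, tossing a coin if there is none. This gives the upper bound.

For the lower bound, define the level of a component as the length of the longest chain of components in which it is the largest. Some level $\ell$ contributes at least $M_m(P)/c(P)$ to the sum $M_m(P)$. Fix a finite set $J$ of components of total weight at least $1-\eta$. Let $U$ be the union of all members of $J$ of level below $\ell$ and a uniformly random subset of the members of level $\ell$.

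An irreducible set contained in a finite union of algebraic sets lies in one of them. So the level-$\ell$ members of $J$ receive independent fair labels, and the other members receive fixed labels. Suppose all $m+1$ points come from $J$ and the test point comes from an unseen component of level $\ell$. Then every learner errs with probability $1/2$. This event has probability at least $M_m(P)/c(P)-(m+1)\eta$. Let $\eta\to0$. ∎

**Proof of Theorem 4.** Let $V(i)$ be the component from which $x_i$ is drawn. The field $L_i$ is countable and depends only on the other points. By genericity, almost surely every polynomial over $L_i$ that vanishes at $x_i$ vanishes on $V(i)$. Hence $V(i)\subseteq W_i$.

Cycling the sample points within each component thus gives an admissible permutation. So $\sigma$ has at most $S$ fixed points, where $S$ counts the points that are alone in their component. We have $\mathbb ES=(m+1)M_m(P)$.

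If $x_i$ is positive and $x_{\sigma(i)}$ is negative, then $i$ is exceptional. A permutation makes as many steps from negative to positive as from positive to negative. By Lemma 13, at most $2\tau(U)$ indices have $y_{\sigma(i)}\ne y_i$.

The construction of $\sigma$ treats all $m+1$ points symmetrically. Averaging over which one is the test point, as in Haussler et al. (1994), gives
$$\mathrm{err}_m(A^*,P,U)\le\frac{M_m(P)}2+\frac{2\tau(U)}{m+1}. \tag{2}$$

To replace $\tau(U)$ by $\tau(P)$, choose a finite union $U'\subseteq U$ of components with $P(U\setminus U')\le\eta$. Then $\tau(U')\le\tau(P)$, and replacing $U$ by $U'$ changes the error by at most $(m+1)\eta$. Let $\eta\to0$ and apply Lemma 14. ∎

## 5. Lower Bounds for Supervised Learners

Near a fixed member, a family of hypersurfaces looks like a linear space of functions. We first prove a lower bound for a Gaussian prior on such a space. The same bound will serve for finite precision in Appendix C.

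### 5.1. A Gaussian Model

Let $\psi=(\psi_1,\dots,\psi_t)$ be analytic functions on a cube, orthonormal for the uniform distribution. Let $\mu$ have density $\|\psi\|^2/t$ with respect to that distribution. This is the sampling density used in weighted least squares (Cohen and Migliorati, 2017).

Draw independent $w^+,w^-\sim\mathcal N(0,I_t)$. An example has a fair label $y$, an independent abscissa $\xi\sim\mu$, and the ordinate $\langle w^y,\psi(\xi)\rangle$.

**Lemma 15.** *In this model every learner with $m$ examples has error at least $\frac12-\sqrt{m/t}$.*

**Proof.** For the test abscissa $\xi$ put $v=\psi(\xi)/\|\psi(\xi)\|$. The choice of $\mu$ gives $\mathbb E\,vv^\top=I/t$. Let $\Pi_y$ project onto the span of the training vectors $\psi(\xi_i)$ with label $y$, and put $\rho_y=\|\Pi_yv\|$. Then $\mathbb E\rho_y^2\le m/(2t)$.

Given the training set, $\xi$ and the test label $y$, the test ordinate divided by $\|\psi(\xi)\|$ has law $\mathcal N(a_y,1-\rho_y^2)$, where $a_y=\langle\Pi_yw^y,v\rangle$. The total variation distance of this law from $\mathcal N(0,1)$ is at most
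$$\frac{|a_y|}{\sqrt{2\pi}}+1-\sqrt{1-\rho_y^2}.$$
Given all abscissae and labels, $a_y\sim\mathcal N(0,\rho_y^2)$. The expected distance is therefore at most $(1+1/\pi)\,\mathbb E\rho_y\le\sqrt{m/t}$.

So the laws for the two labels are at expected distance at most $2\sqrt{m/t}$. The Bayes error is one half of one minus this distance. ∎

### 5.2. Proof of Theorem 6

We may assume $m<t$. Permute coordinates so that $\partial_{x_n}f(x^0,\theta^0)\ne0$. By the implicit function theorem, there is a box around $x^0$ in which $U_\theta$ is the graph of an analytic function $g(\cdot,\theta)$ on a fixed cube, for all $\theta$ near $\theta^0$.

The functions $\partial_{\theta_j}g=-\partial_{\theta_j}f/\partial_{x_n}f$ are linearly independent at $\theta^0$. Choose a matrix $T$ such that $\psi=T^\top\nabla_\theta g(\cdot,\theta^0)$ is orthonormal. Put $\theta^\pm=\theta^0+\eta Tw^\pm$. Let $P$ be the law of $(\xi,g(\xi,\theta^y))$ for a fair sign $y$ and $\xi\sim\mu$, and let the target be $U_{\theta^+}$.

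With probability tending to one as $\eta\to0$, both graphs are defined and distinct. A nonzero analytic function on a cube vanishes only on a null set. Hence each half of $P$ is generic on the Zariski closure of its graph, and this closure is irreducible. For the same reason, the half with sign $y$ almost surely avoids $U_{\theta^{-y}}$. Thus $P\in\mathcal P_2$ has depth one, and the label equals $y$.

Replace each ordinate $z$ by $(z-g(\xi,\theta^0))/\eta$, which loses no information. Fix the $m+1$ labels and abscissae. Almost surely the vectors $\psi(\xi_i)$ are linearly independent. As $\eta\to0$, the map from $(w^+,w^-)$ to the rescaled ordinates converges in $C^1$ on compact sets to the linear surjection of the Gaussian model.

Append linear coordinates that make the limit map invertible. On each fixed ball the map is then a diffeomorphism for small $\eta$, and a change of variables shows that the laws converge in total variation. Dominated convergence over the abscissae and Lemma 15 give the lower bound.

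Finally, $M_m(P)\le2/(m+1)$ on $\mathcal P_2$, and $\tau(U_\theta)\le t$. The two upper bounds follow from (2) and Lemma 14. ∎

The rate $\tau/m$ is also necessary for large $m$. Use the family $\mathcal G_d$, give the above instance weight $t/(16m)\le1$, and spread the remaining mass on a fixed vertical line. By Jensen's inequality applied to the number of informative examples, the worst-case error is at least $t/(64m)$. Yet $\mathrm{OPT}_m\le3/(2m)$.

### 5.3. Proof of Theorem 7

Let $\eta=\epsilon/3$, which we may assume is below $1/2$. Choose an integer $g\ge2$ with $(1-\eta)^g\le\eta$, and $m$ with $(1-\frac1{2c})^m\le\eta$. Let $n$ be large and even, and split the coordinates at random into halves $S^+$ and $S^-$.

To draw from $P$, choose a fair sign $y$, a uniform level $i\in\{1,\dots,c\}$, and a uniform subset $T\subseteq S^y$ of size $g^i$. Output a standard Gaussian vector in the coordinate subspace $\mathbb R^T$. These subspaces are the components, so $c(P)=c$ and $\tau(P)=0$.

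**The supervised learner.** Take the target $\mathbb R^{S^+}$. Given their signs and levels, the $m+1$ supports are pairwise disjoint with probability tending to one as $n\to\infty$. Conditioned on this, they form a uniformly random tuple of disjoint sets of the given sizes, whatever the signs. The average error of every supervised learner therefore tends to $1/2$, uniformly in the learner.

**The learner that knows $P$.** Fix any algebraic $U$ and a sign. Let $a_i$ be the fraction of level-$i$ sets $T$ of that sign with $\mathbb R^T\subseteq U$. A uniform set of level $i+1$ can be generated by taking $g$ independent sets of level $i$ and padding their union at random. As in Bollobás and Thomason (1987), this gives $a_{i+1}\le a_i^g$. Hence at most one level has $\eta<a_i<1-\eta$.

The learner copies the label of the first example with the same sign and level as the test point. Such an example is missing with probability at most $\eta$. Otherwise the conditional error is $2a_i(1-a_i)$, which is at most $1/2$ on one level and at most $2\eta$ on the others. The total error is at most $\frac1{2c}+3\eta$. ∎

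## 6. A Finite-Precision Algorithm

The finite-precision substitute for a locus is the set of short integer polynomials that nearly vanish on the sample. For points $x=(x_1,\dots,x_s)$ define
$$\|f\|_x^2=\|f\|^2+4^b\sum_{i=1}^sf(x_i)^2 .$$
We must exclude polynomials that are short in this norm by accident. A union bound is too weak for this. A univariate polynomial of degree $d$ and norm one can be below $2^{-b}$ on a set of measure $2^{-b/d}$, and using this estimate loses a factor $d$ in the sample size. The following lemma, proved in Appendix B, avoids the loss.

**Lemma 16.** *Let $x_1,\dots,x_s$, with $s\le N$, be independent points from a $\kappa$-regular distribution on $V$. Let $\Lambda\subset I(V)^\perp$ be a lattice of rank $r\ge1$ whose nonzero subgroups all have covolume at least $2^{-\omega}$ in their spans. Put*
$$\lambda=\min_{1\le j\le r}\frac{b\min\{j,s\}-\omega}{j}.$$
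*With probability at least $1-\delta$, every nonzero $f\in\Lambda$ has $\|f\|_x\ge2^{\lambda-\Delta_0}$, where $\Delta_0$ is polynomial in $N$ and $\log(\kappa/\delta)$.*

**Proof of Theorem 10.** Write $\tilde x_i$ for the rounded points and put $K=N^2(\kappa+1)^N$. Coordinates are bounded by $\kappa$ and monomials have degree below $N$, so
$$2^b|f(\tilde x_i)-f(x_i)|\le K\|f\|. \tag{3}$$
Thus $\|\cdot\|_x$ and $\|\cdot\|_{\tilde x}$ agree within a factor $2NK$. Put $R=2^{N+h}\cdot2NK$.

**Step 1: Recovery.** Compute an LLL-reduced basis of $\mathbb Z^N$ for the norm $\|\cdot\|_{\tilde x}$. Return the basis vectors of length at most $R$ in that norm.

Let $q'=\dim I(V)\le q$. The integer basis of $I(V)$ has lengths at most $2NK\,2^h$ in this norm. By Fact A.2, at least $q'$ vectors are returned. It remains to show that they all lie in $I(V)$.

Let $f^\perp$ be the projection of $f$ onto $I(V)^\perp$. Since $I(V)$ is rational, $\Lambda=\{f^\perp:f\in\mathbb Z^N\}$ is a lattice of rank $N-q'$. Lift a basis of any nonzero subgroup of $\Lambda$ to $\mathbb Z^N$, and append the integer basis of $I(V)$. These independent integer vectors span volume at least one. So the subgroup has covolume at least $2^{-q'h}$.

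Apply Lemma 16 with $\omega=q'h$. By (1), for $j\le s$ we have
$$\frac{bj-q'h}{j}\ge b-q'h\ge h+\Delta,$$
and for $s<j\le N-q'$ we have
$$\frac{bs-q'h}{j}\ge\frac{(N-q')h+\Delta}{N-q'}\ge h+\frac\Delta N.$$
With probability at least $1-\delta$, every integer $f\notin I(V)$ therefore satisfies
$$\|f\|_x\ge\|f^\perp\|_x\ge2^{h+\Delta/N-\Delta_0}>2NK\cdot R,$$
provided $\Delta$ is a large enough polynomial. Such an $f$ is not returned. This proves (a).

**Step 2: A membership test.** Let $f$ be an integer vector with $\|f\|\le R$. Let $z$ be drawn from a component $V'$, independently of $f$. Say that $z$ *accepts* $f$ if $2^b|f(\tilde z)|\le KR$.

If $f\in I(V')$, then $z$ accepts by (3). Otherwise, the projection $f^\perp$ onto $I(V')^\perp$ has norm at least $2^{-qh}$, as in Step 1. Lemma 16 with $s=1$ and $\Lambda=\mathbb Zf^\perp$ gives $\|f^\perp\|_z\ge2^{h+\Delta-\Delta_0}$ with probability at least $1-\delta$. Acceptance would give $\|f^\perp\|_z\le R+2KR$, which is smaller. So, with probability at least $1-\delta$, the point accepts exactly when $f\in I(V')$.

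**Step 3: Learning.** Below we use at most $2N(m+1)^{s+1}$ instances of the guarantees of Steps 1 and 2. After enlarging $\Delta$, they all hold with probability at least $1-\delta$. Assume that they do.

For (c), recover $I(V(i))$ from each point separately. Copy the label of an example with the same subspace as the test point, or toss a coin if there is none. The error is at most $M_m(P)/2+\delta$, which equals $\mathrm{OPT}_m(P)+\delta$ by Lemma 14.

For (b), run Step 1 on every $s$-subset of the $m+1$ points. Let $\hat I_i$ be the span of all vectors that are returned from subsets avoiding $i$ and are accepted by $x_i$. Then $\hat I_i\subseteq I(V(i))$, with equality if $V(i)$ supplies at least $s$ other points. Predict $y_i$ for any $i\ge1$ with $\hat I_i=\hat I_0$, and predict $-1$ if there is none.

Suppose $V(0)$ supplies at least $s$ training points. Then such an $i$ exists. Any such $i$ has $I(V(0))\subseteq I(V(i))$, so $V(i)\subseteq V(0)$. Depth one forces $V(i)=V(0)$, and the prediction is correct. At most $ks$ of the $m+1$ points lie in components that supply at most $s$ points. By symmetry the error is at most $ks/(m+1)+\delta$.

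If the target contains exactly one component, run Step 1 on the first $s$ positive examples. Predict $+1$ exactly when the test point accepts all returned vectors. With fewer than $s$ positive examples, predict $-1$. The same symmetry argument gives error at most $s/(m+1)+\delta$. ∎

## 7. Discussion

On manifolds that are not nested, the benefit of unlabeled data is controlled by how precisely the manifolds are specified relative to the observations. In Theorem 11 the degree, the VC dimension and the number of components can all be held fixed. Doubling the precision of the data still halves the gap.

The results have limits. The learner $A^*$ is a measurable rule and is not computable. Its finite-precision counterparts need polynomially many accurate bits, so they say nothing about heavily noisy data. For general unions of components, their running time is exponential in $s$. The finite-precision lower bound is proved only for polynomial graphs.

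Theorem 6 concerns hypersurfaces, and in higher codimension $\tau$ can overestimate the gap. For example, the graph of a polynomial map $\mathbb R\to\mathbb R^e$ of degree $d$ has $e(d+1)$ parameters but is determined by $d+1$ points. We leave open the exact invariant for such families.

## Appendix A. Preliminaries

### A.1. Decomposing a Distribution

**Lemma 17.** *Every Borel distribution on $\mathbb R^n$ is uniquely a countable mixture of generic distributions on distinct irreducible algebraic sets.*

**Proof.** Proceed through $r=0,\dots,n$, assuming that the mass not yet assigned vanishes on all algebraic sets of dimension below $r$. Distinct irreducible sets of dimension $r$ meet in smaller dimension. So only countably many of them carry remaining mass, and the restriction to each is a multiple of a generic distribution. Remove these restrictions and continue. Nothing remains after $r=n$. By the same induction, any decomposition agrees with this one. ∎

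### A.2. Results Used from the Literature

**Fact A.1** (Lang, 2002, Chapter VIII, §4). *Let $F$ have characteristic zero and be algebraically closed in an extension $E$. If $E$ and another extension $E'$ are algebraically independent over $F$, then they are linearly disjoint over $F$.*

**Fact A.2** (Lenstra et al., 1982). *For a rational positive definite quadratic form on $\mathbb Z^N$, a reduced basis $f_1,\dots,f_N$ can be computed in polynomial time. If the lattice has $q$ independent vectors of length at most $a$, then $f_1,\dots,f_q$ have length at most $2^{(N-1)/2}a$.*

A function $G\ge0$ is *$(C,\alpha)$-good* on a set if every ball $B$ in that set satisfies
$$|\{\xi\in B:G(\xi)<\epsilon\sup\nolimits_BG\}|\le C\epsilon^\alpha|B|\qquad\text{for all }\epsilon>0.$$
We write $B(z,\rho)$ and $B_{\mathbb C}(z,\rho)$ for real and complex balls.

**Fact A.3** (Brudnyi, 1999, Theorem 1.2, with the constant $4D$ from its proof). *There is an absolute constant $c_0\ge1$ with the following property. Let $z\in\mathbb R^D$, and let $\log G$ be continuous and plurisubharmonic near the closure of $B_{\mathbb C}(z,2)$. If $\sup_{B_{\mathbb C}(z,2)}G\le e^\beta\sup_{B_{\mathbb C}(z,1)}G$, then $G$ is $(4D,1/(c_0\beta))$-good on $B(z,1/2)$.*

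**Fact A.4** (Kleinbock and Margulis, 1998, Theorem 5.2). *Let $\Lambda$ be a lattice of rank $r$. Let $B\subset\mathbb R^D$ be a ball, and let $\tilde B$ be the concentric ball $3^r$ times larger. Let $\|\cdot\|_\xi$, $\xi\in\tilde B$, be a continuous family of Euclidean norms on the span of $\Lambda$. Suppose the covolume of every nonzero subgroup is a $(C,\alpha)$-good function on $\tilde B$, with $C\ge1\ge\alpha$, and has supremum at least one on $B$. Then for every $\epsilon>0$,*
$$|\{\xi\in B:\ \|f\|_\xi<\epsilon\text{ for some nonzero }f\in\Lambda\}|\le2^{O(rD)}\,C\,\epsilon^\alpha|B|.$$

The factor $2^{O(rD)}$ absorbs the passage from maximum norms to Euclidean norms. It also absorbs the powers of the Besicovitch constant, which is $2^{O(D)}$.

## Appendix B. Proof of Lemma 16

Condition on the charts, so that $x_i=\gamma_i(\xi_i)$. Put $D=ns\le N^2$. The vector $\xi=(\xi_1,\dots,\xi_s)$ has density at most $\kappa^s$ on $[0,1]^D$. Fix $\xi^0$ in this cube.

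### B.1. The Covolume of a Subgroup

Let $\Gamma\subseteq\Lambda$ have rank $j\ge1$, and put $\ell=\min\{j,s\}$. Choose an orthonormal basis $e_1,\dots,e_j$ of its span. Let $E(\xi)$ be the $s\times j$ matrix with entries $e_l(\gamma_i(\xi_i))$. Passing from $\|\cdot\|$ to $\|\cdot\|_x$ multiplies the covolume of $\Gamma$ by
$$G(\xi)=\det\big(I+4^bE(\xi)^*E(\xi)\big)^{1/2}\ \ge1.$$
By Cauchy–Binet, $G$ is the norm of a vector of holomorphic functions. So $\log G$ is continuous and plurisubharmonic on $B_{\mathbb C}(\xi^0,3)$.

On that ball $E$ has rank at most $\ell$, and by (R1) its norm is at most $\sqrt s\,\kappa$. Hence
$$G\le(2^b\cdot2N\kappa)^\ell. \tag{4}$$

For a lower bound, choose $\xi_1,\dots,\xi_\ell$ in turn. At step $i$, take a unit vector $f$ in the span of $\Gamma$ that vanishes at the $i-1$ points already chosen. By (R2), some $\xi_i$ within $1/(4N)$ of $\xi_i^0$ has $|f(\gamma_i(\xi_i))|\ge1/\kappa$. So each of the first $\ell$ rows of $E$ is at distance at least $1/\kappa$ from the span of the earlier rows.

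Leave the remaining $\xi_i$ at $\xi_i^0$. The resulting point lies in $B(\xi^0,1/2)$, and therefore
$$\sup_{B(\xi^0,1/2)}G\ge(2^b/\kappa)^\ell. \tag{5}$$

### B.2. Applying Nondivergence

By (4), (5) and Fact A.3, the function $G$ is $(4D,\alpha)$-good on $B(\xi^0,1/2)$, with
$$1/\alpha=c_0N\ln(2N\kappa^2).$$
This exponent depends on neither $b$ nor $\Gamma$.

Let $B=B(\xi^0,3^{-N}/2)$. It occupies a fraction $3^{-ND}$ of $B(\xi^0,1/2)$, so goodness and (5) give
$$\sup_BG\ge(4D\,3^{ND})^{-1/\alpha}(2^b/\kappa)^\ell\ge2^{b\ell-\Delta_1},$$
where $\Delta_1\ge0$ is polynomial in $N$ and $\log\kappa$.

In the rescaled norm $2^{\Delta_1-\lambda}\|\cdot\|_x$, the supremum over $B$ of the covolume of $\Gamma$ is at least
$$2^{j(\Delta_1-\lambda)}\,2^{-\omega}\,2^{b\ell-\Delta_1}\ge1,$$
by the definition of $\lambda$. Thus Fact A.4 applies on $B$.

The cube is covered by $2^{O(ND)}$ such balls, each of volume at most one. Hence
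$$\Pr\big[\ \|f\|_x<\epsilon\,2^{\lambda-\Delta_1}\text{ for some nonzero }f\in\Lambda\ \big]\le\kappa^s\,2^{O(ND)}\,\epsilon^\alpha.$$
The right side is at most $\delta$ for a value of $\log(1/\epsilon)$ polynomial in $N$ and $\log(\kappa/\delta)$. ∎

## Appendix C. Proof of Theorem 11

Throughout, $t=d+1$.

### C.1. The Upper Bound

Use the $N=d+2$ monomials $1,x_1,\dots,x_1^d,x_2$. A graph $V\in\mathcal G_{d,h}$ of a polynomial $p$ has one equation of $h+1$ bits, namely $2^h(x_2-p(x_1))$.

The chart $\gamma(\xi)=(\xi_1,p(\xi_1))$ satisfies (R1) with bound $2^{O(t)}$. If $f\perp I(V)$, the univariate polynomial $f\circ\gamma$ differs from $f$ by an element of $I(V)$. Its coefficient norm is therefore at least $\|f\|$. Lagrange interpolation at $t$ equally spaced nodes gives (R2) with constant $t^{O(t)}$. So both components are $\kappa$-regular with $\log\kappa=O(t\log t)$, whatever $h$ is.

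Fix a small $\zeta>0$ and put $s=\lceil(1+\zeta)dh/b\rceil$. For large enough $C$ and fixed $\delta$ we have $\Delta=o(h)$, so (1) eventually holds. Among $\lceil(2+4\zeta)dh/b\rceil$ examples, at least $s$ are positive with probability tending to one. The last learner in Step 3 of Section 6 then has error at most $\delta+o(1)$. Take $\delta=\epsilon/2$.

A learner that knows the marginal knows both equations. By the test in Step 2, it can decide whether the test point lies on the same curve as a single labeled example.

### C.2. Discrete Coefficients That Look Continuous

**Proposition 18.** *There is a $\Delta$, polynomial in $t$ and $\log(1/\delta)$, with the following property. If $1\le s\le t$ and $b\ge h\ge sb/t+\Delta$, then every supervised learner with $b$-bit data has error at least*
$$\frac12-\sqrt{m/t}-2\Pr[\mathrm{Bin}(m+1,\tfrac12)>s]-\delta$$
*on some two-curve instance.*

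**Proof.** Let $\psi$ list the first $t$ orthonormal Legendre polynomials on $[0,1]$. Then $1\le\|\psi\|^2\le t^2$, so the distribution $\mu$ of Section 5.1 has density at most $t$. Let $T$ convert Legendre coefficients to monomial coefficients. Both $\|T\|$ and $\|T^{-1}\|$ are $2^{O(t)}$.

Let $\nu$ be a small constant multiple of $\delta/t$, and put
$$\eta=\frac{\nu}{\sqrt t\,\|T\|},\qquad p_w=\eta\langle w,\psi\rangle,\qquad\Lambda=\{w:\eta Tw\in2^{-h}\mathbb Z^t\}.$$
Draw $\bar w\in\Lambda$ with probability proportional to $e^{-\|\bar w\|^2/2}$. We show that the rounded values of $p_{\bar w}$ at $s$ independent points $\xi_i\sim\mu$ are close in law to those obtained from a Gaussian vector.

**Step 1: A small fundamental domain.** Apply Lemma 16 to $V=\mathbb R$, the monomials $1,x,\dots,x^d$, and the lattice $\mathbb Z^t$ with $\omega=0$. Regularity follows as in C.1. With probability at least $1-\nu$, the shortest nonzero vector in the norm $\|\cdot\|_\xi$ has length at least $2^{sb/t-\Delta_0}$.

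The covolume in this norm is at most $(2^{b+1}t)^s$. By Minkowski's second theorem, the product of the successive minima is at most $t^{t/2}$ times the covolume. So the last minimum is at most $2^{sb/t+\Delta_2}$, with $\Delta_2$ polynomial in $t$ and $\log(1/\delta)$. The Voronoi cell has radius at most $t$ times this.

Map that cell by $2^{-h}(\eta T)^{-1}$. Since $h\ge sb/t+\Delta$, for large enough $\Delta$ we obtain a fundamental domain $\mathcal F$ of $\Lambda$ whose points $v$ all satisfy
$$\|v\|\le\nu/\sqrt t,\qquad|p_v(\xi_i)|\le\nu\,2^{-b}\quad(1\le i\le s). \tag{6}$$

**Step 2: Smoothing.** Fix abscissae for which (6) holds. Let $w=\bar w+v$, with $v$ independent and uniform on $\mathcal F$. The density of $w$ is proportional to $e^{-\|\bar w\|^2/2}$. By (6), this is within a factor $\exp(\nu\|w\|/\sqrt t+\nu^2)$ of $e^{-\|w\|^2/2}$. Integrating against the Gaussian shows that $w$ is within $O(\nu)$ of $\mathcal N(0,I_t)$ in total variation.

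For a Gaussian $w$, each $p_w(\xi_i)$ is normal with standard deviation at least $\eta\ge2^{-b}$. It lies within $\nu2^{-b}$ of the grid $2^{-b}\mathbb Z$ with probability $O(\nu)$. Away from the grid, (6) shows that $p_w(\xi_i)$ and $p_{\bar w}(\xi_i)$ round to the same value. So the $s$ rounded values under the discrete prior and under the Gaussian prior are within $O(t\nu)$ in total variation.

**Step 3: Conclusion.** Take independent copies $\bar w^+,\bar w^-$. By the comparison in Step 2, except with probability $O(\nu)$ they are distinct and have norm at most $\sqrt t/\nu$. In that case their graphs lie in $\mathcal G_{d,h}$ and form a two-curve instance with abscissa distribution $\mu$.

Except with probability at most $2\Pr[\mathrm{Bin}(m+1,\frac12)>s]$, each curve supplies at most $s$ of the $m+1$ points. Given such labels, Steps 1 and 2 apply to each curve, after padding its abscissae to $s$ points. The rounded data are then within $O(t\nu)\le\delta$ of scaled and rounded data from the Gaussian model. Scaling and rounding cannot help a learner, so Lemma 15 gives the claim. ∎

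### C.3. The Lower Bound

Fix a small $\zeta>0$. Put $s=\lfloor(1-\zeta)dh/b\rfloor$, and let $m+1\le(2-4\zeta)dh/b$. Then $h-sb/t\ge\zeta h$, which eventually exceeds $\Delta$ for every fixed $\delta$.

In Proposition 18, the binomial term tends to zero because $dh/b\to\infty$, and $m/t\to0$ because $b/h\to\infty$. Every supervised learner therefore has worst-case error at least $\frac12-o(1)$. Since $\zeta$ was arbitrary here and in C.1, Theorem 11 follows. ∎
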